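# Inference for location and height of selected peaks at every threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a peak of a noisy Gaussian field is reported because it exceeds a threshold, confidence regions for the nearby peak of the signal should be valid given that selection. Let $\delta$ be the reciprocal curvature of the true peak, and let $a\ge0$ be the amount by which the threshold exceeds its height. Green and Taylor (2025) obtain conditional coverage errors $O((1+a)\delta)$ for location and $\widetilde O((1+a)\delta^2)$ for height. Their location region is invalid once $a$ is comparable to the curvature. In the same model, without randomization and at every threshold, we give a location region with exact finite-sample coverage and a height interval with error $O(\delta^3/(1+a))$. The location region agrees asymptotically with the Wald ellipsoid when $a\delta\to0$. If $a\delta/(1+a\delta)\to\kappa\in(0,1)$, the region of level $1-\alpha$ has diameter $O(\delta)$ with limiting probability $\alpha^\kappa$. We prove that this probability is the best possible in a local minimax sense.

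## 1 Introduction

Local maxima, or peaks, of a smooth test statistic field are a standard summary of imaging data. Tests based on their heights indicate whether signal is present (Schwartzman et al., 2011; Cheng and Schwartzman, 2017). After a peak is declared significant, one would like to say where the corresponding peak of the signal lies and how high it is. These statements must allow for the selection of the observed peak.

Green and Taylor (2025), henceforth GT, formulate this problem and solve it asymptotically for true peaks of large curvature. They use a Wald ellipsoid for location and a mean-shifted Truncated Gaussian (TG) interval for height. Both guarantees weaken as the threshold rises. Selection inflates the observed Hessian, so the ellipsoid is only first-order accurate under moderate selection and undercovers in the limit under very strong selection. GT suggest randomizing the field as a remedy, supported by heuristic calculations and simulations.

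This paper shows that the original selection rule admits accurate inference at every threshold. It also determines how often strong selection must prevent precise localization.

### 1.1 Summary of contributions

The table compares our conditional coverage errors with Theorem 4 and Corollary 1 of GT.

| Target | GT | This paper, for all $a\ge 0$ |
|---|---|---|
| Location | $O((1+a)\delta)$, if $a\delta\to0$ | $0$ |
| Height | $\widetilde O((1+a)\delta^2)$, if $a\delta=O(1)$ | $O\big(\delta^3/\{(1+a)(1+a\delta)^2\}\big)$ |

- *Exact coverage for location.* We invert a conditional test of zero gradient. Its validity requires no curvature assumption.
- *Third-order coverage for height.* We weight the Gaussian density by the square root of a Hessian determinant. No additional smoothness is needed. When $a\asymp1/\delta$, the error bound falls from $\widetilde O(\delta)$ to $O(\delta^4)$.
- *Marginal coverage.* Both improvements carry over to the overall miscoverage rate in Theorem 5 of GT.
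- *Optimal localization.* Under very strong selection our region is small with limiting probability $\alpha^\kappa$. A matching lower bound holds for every asymptotically valid procedure.

### 1.2 Previous work

The model, targets and error criteria are those of GT, which is the closest work. Davenport et al. (2022) treat location without selection. Cheng (2016) studies excursions with a fixed mean and a growing threshold. The leading upward bias of an optimized height appears in Siegmund and Worsley (1995) and is revisited by Dorigo (2026).

Our location region combines two established ideas. Box and Hunter (1954) locate a stationary point by inverting tests of zero gradient. Selective tests obtained by conditioning on a residual are developed by Fithian et al. (2014) and Lee et al. (2016), with truncated $\chi$ versions in Loftus and Taylor (2014) and Yang et al. (2016). Bi et al. (2020) use related conditional tests after screening instrumental variables. Exactness follows quickly from these ideas, and our main work on location concerns size and optimality.

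Our height pivot modifies the Kac–Rice pivot of Taylor et al. (2016), which uses a full determinant. Square-root determinants are familiar from modified profile likelihood (Barndorff-Nielsen, 1983). For smooth hypothesis boundaries in finite-dimensional Gaussian models, Efron (1985) obtains third-order accuracy without selection. Terada and Shimodaira (2017) obtain second-order accuracy with selection, when the selection probability stays away from zero and one. Our bound is uniform in that probability.

It is known that valid confidence sets must sometimes be large under weak identification (Gleser and Hwang, 1987; Dufour, 1997) and under conditioning (Kivaranovic and Leeb, 2021; Hoff and Tokdar, 2025). Our lower bound borrows the comparison with a nearly unidentified model from the first of these literatures, and yields a sharp probability for the peak problem.

### 1.3 Outline

Section 2 describes the method and states the results informally. Section 3 expands the peak intensity uniformly in the threshold. Section 4 treats coverage, Section 5 treats size, and Section 6 concludes. Proofs follow the references.

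## 2 Post-selection inference via score and determinant pivots

### 2.1 Signal-plus-noise model

We observe $Y_t=\mu_t+\epsilon_t$ on a compact set $\mathcal T\subset\mathbb R^d$. The signal $\mu$ is $C^2$. The noise is a centered Gaussian field with $C^2$ paths and known covariance $K$, where $K(t,t)=1$ and $\Lambda_t=\mathrm{Cov}[\nabla\epsilon_t]\succ0$.

A *peak* is an interior point with zero gradient and negative definite Hessian. Let $T^*$ and $\widehat T$ be the sets of peaks of $\mu$ and $Y$. Given $u\in[-\infty,\infty)$, the *discoveries* are $\widehat T_u=\{t\in\widehat T:Y_t>u\}$, and $N_u(\mathcal A)$ counts those in $\mathcal A$.

Fix $t^*\in T^*$. Write $\theta=\mu_{t^*}$, $A=-\nabla^2\mu_{t^*}$, $\Lambda=\Lambda_{t^*}$, and
$$J=\Lambda^{-1/2}A\Lambda^{-1/2},\quad \lambda=1/\delta=\lambda_{\min}(J),\quad b=u-\theta,\quad a=b_+,\quad \eta=\lambda+a. \tag{1}$$
Under the conditions of Section 3.1, $\lambda$ is within a constant factor of the curvature used by GT.

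The analyst chooses a radius $r$ within which a discovery counts as nearby. Let $\mathcal B=B(t^*,r)$ be the open ball, and put $N=N_u(\mathcal B)$. The post-selection law is
$$\mathbb Q=\mathbb P(\,\cdot\mid N\ge1).$$
Under $\mathbb Q$, let $\hat t$ be the highest discovery in $\mathcal B$, with $\widehat Y=Y_{\hat t}$ and $\widehat H=-\nabla^2Y_{\hat t}$.

We write $\phi$ and $\Psi$ for the standard normal density and survival function. For a symmetric matrix, $\det_+M$ equals $\det M$ if $M\succ0$ and zero otherwise.

### 2.2 Inference for location

For a candidate location $t$, define
$$Z_t=\Lambda_t^{-1/2}\nabla Y_t,\qquad z_t=\|Z_t\|,\qquad \omega_t=Z_t/z_t,\qquad k_t(s)=\mathrm{Cov}[Z_t,Y_s].$$
Changing the length of $Z_t$ to $z$, while keeping its direction and the regression residual fixed, produces the field
$$Y^{t,z}_s=Y_s+(z-z_t)\,\omega_t'k_t(s). \tag{2}$$
Let $\mathcal Z_t$ be the set of $z>0$ for which $Y^{t,z}$ has a peak of height greater than $u$ in $B(t,r)$. This set is open, since nondegenerate peaks persist under small $C^2$ perturbations. With $\chi_d$ denoting the chi distribution, put
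$$P_t=\frac{\chi_d(\mathcal Z_t\cap[z_t,\infty))}{\chi_d(\mathcal Z_t)},\qquad C_{\hat t}=\{t\in B(\hat t,r)\cap\operatorname{int}\mathcal T:P_t>\alpha\}. \tag{3}$$
Set $P_t=1$ if $z_t=0$. At the other points of $B(\hat t,r)$ we have $z_t\in\mathcal Z_t$, so the denominator is positive.

**Result 1 (Theorem 2, informal).** *For every signal, threshold and radius, $C_{\hat t}$ has conditional coverage exactly $1-\alpha$.*

Let $\bar F$ be the $\chi^2_d$ survival function. Theorem 5 shows that near $\hat t$, the pivot $P_t$ is asymptotically equal to
$$\widetilde P_t=\bar F(z_t^2)\Big/\bar F\Big(z_t^2\,\frac{(u-Y_t)_+}{\widehat Y-Y_t}\Big). \tag{4}$$
Thus the correction for selection acts at candidates where the observed field lies below the threshold.

### 2.3 Inference for height

Define
$$S(\vartheta)=\frac{\int_{\widehat Y}^\infty \det_+\{\widehat H+(y-\widehat Y)\Lambda_{\hat t}\}^{1/2}\,\phi(y-\vartheta)\,dy}{\int_u^\infty \det_+\{\widehat H+(y-\widehat Y)\Lambda_{\hat t}\}^{1/2}\,\phi(y-\vartheta)\,dy},\qquad I_{\hat t}=\Big\{\vartheta:\frac\alpha2\le S(\vartheta)\le1-\frac\alpha2\Big\}. \tag{5}$$
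This is a tail probability in a one-parameter exponential family, evaluated at an interior point of the support. Hence $S$ increases continuously from $0$ to $1$, and $I_{\hat t}$ is a bounded interval.

**Result 2 (Theorem 3, informal).** *The conditional coverage of $I_{\hat t}$ is $1-\alpha+O(\delta^3)$, uniformly in $u$.*

### 2.4 Size of the location region

**Result 3 (Theorems 5 and 6, informal).** *Suppose $a/\eta\to\kappa<1$. If $\kappa=0$, then $C_{\hat t}$ is asymptotically the Wald ellipsoid. In general it has diameter $O(\delta)$ with limiting probability $\alpha^\kappa$, and no valid procedure improves on this locally uniformly in the signal.*

## 3 Uniform expansion of intensity via the Kac–Rice formula

### 3.1 Preliminaries

**Regularity conditions.** All results except Theorem 2 use the following.

- **(A1)** The partial derivatives of $K$ of total order at most five are continuous and bounded by $C_0$, and $\Lambda_t\succeq C_0^{-1}I$.
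- **(A2)** The ball $B(t^*,c_0)$ lies in $\mathcal T$. On it, $\mu$ is $C^4$ and $\|\nabla^j\mu\|\le C_0\lambda$ for $j=2,3,4$.
- **(A3)** $\lambda\ge\lambda_0$ and $C_1\sqrt{\log\lambda}/\lambda\le r\le r_0$.

The constants $\lambda_0,C_1,r_0$ are fixed in the proofs and depend only on $d,c_0,C_0$. Apart from the choice of $r$, these conditions follow from the model and first five assumptions of GT, with their bound on $K$ read as including mixed derivatives, as in their proofs. We omit their sixth assumption, which requires $a=O(\lambda)$.

**Notation.** The constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $d,c_0,C_0$ and $\alpha$. In particular they do not depend on $u$.

### 3.2 Kac–Rice formula

Since $\nabla Y$ is a Gaussian field with $C^1$ paths and nonsingular one-point covariances, every Borel $f\ge0$ satisfies
$$\mathbb E\sum_{t\in\widehat T}f(t,Y)=\int_{\operatorname{int}\mathcal T}\mathbb E\big[f(t,Y)\det\nolimits_+(-\nabla^2Y_t)\mid\nabla Y_t=0\big]\,p_{\nabla Y_t}(0)\,dt. \tag{6}$$
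See Azaïs and Wschebor (2009, Theorem 6.4) and Armentano et al. (2023, Theorem 2.2 and Section 7). The identity extends from continuous to Borel weights because both sides are finite measures.

Put $m_t=\theta-\mu_t$ and $g_t=\nabla\mu_t'\Lambda_t^{-1}\nabla\mu_t$. Constant variance makes $Y_t$ and $\nabla Y_t$ independent. Given $Y_t=\theta+x$ and $\nabla Y_t=0$,
$$Y_s=\mu_s+(x+m_t)K(s,t)-k_t(s)'\Lambda_t^{-1/2}\nabla\mu_t+\xi^t_s. \tag{7}$$
Here $\xi^t$ is the residual of $\epsilon$ after regression on $(\epsilon_t,\nabla\epsilon_t)$, and its law is unaffected by the conditioning.

Because $\nabla_s^2K(s,t)|_{s=t}=-\Lambda_t$, equation (7) gives $\Lambda_t^{-1/2}(-\nabla^2Y_t)\Lambda_t^{-1/2}=J_t+R_t+xI$, where
$$J_t=\Lambda_t^{-1/2}\Big\{-\nabla^2\mu_t+\nabla_s^2\big[k_t(s)'\Lambda_t^{-1/2}\nabla\mu_t\big]_{s=t}\Big\}\Lambda_t^{-1/2}+m_tI,\qquad R_t=-\Lambda_t^{-1/2}\,\nabla_s^2\xi^t_s|_{s=t}\,\Lambda_t^{-1/2}.$$
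Note that $J_{t^*}=J$. Define
$$D(M,x)=\det\nolimits_+(M+xI),\qquad \Phi_x(t)=xm_t+\tfrac12m_t^2+\tfrac12g_t,\qquad j_t=(2\pi)^{-d/2}\sqrt{\det\Lambda_t}.$$
Then (6) becomes
$$\mathbb E\sum_{t\in\widehat T\cap\mathcal B}f(t,Y_t-\theta,\xi^t)=\int\!\!\int_{\mathcal B}j_t\,\mathbb E\big[f(t,x,\xi^t)D(J_t+R_t,x)\big]e^{-\Phi_x(t)}\,dt\,\phi(x)\,dx. \tag{8}$$
Let $\rho(t,y)$ be the resulting intensity of peaks with location $t$ and height $y$. The *Palm law* $\bar{\mathbb Q}$ of a pair $(t,Y)$ gives $f$ the mean $\mathbb E\sum_{t\in\widehat T_u\cap\mathcal B}f(t,Y)/\mathbb EN$.

### 3.3 Expansion of intensity

**Theorem 1.** *Assume (A1)–(A3). There is $c_1>0$ such that, for $t\in\mathcal B$ and all $x\ge-c_1\lambda$,*
$$\rho(t,\theta+x)=j_tD(J_t,x)e^{-\Phi_x(t)}\phi(x)\big\{1+O((\lambda+x_+)^{-2})\big\}, \tag{9}$$
$$\int_{\mathcal B}\rho(t,\theta+x)\,dt=\sqrt{\frac{D(J,x)}{\det J}}\,\phi(x)\Big\{1+O\Big(\frac1{\lambda(\lambda+x_+)}\Big)\Big\}. \tag{10}$$
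*For every $u$, both $\mathbb EN$ and $\mathbb P(N\ge1)$ equal*
$$\Big\{1+O\Big(\frac1{\lambda\eta}\Big)\Big\}\int_b^\infty\sqrt{\frac{D(J,x)}{\det J}}\,\phi(x)\,dx. \tag{11}$$
*Moreover, the $\mathbb Q$-law of $(\hat t,Y)$ is within $Ce^{-c\eta^2}$ of $\bar{\mathbb Q}$ in total variation.*

The proof is in Appendix A.

**Remark 1.** GT replace the exponent $\Phi_x$ by a Taylor approximation, which leaves a relative error of order $a\delta^2$. We keep the exponent until the integration over $t$, where its cubic term cancels. That integration also contributes a factor $D(J,x)^{-1/2}$, which explains the square root in (5).

**Remark 2.** The remainder in (10) has the correct order. Take $d=1$, $K(s,t)=\cos(s-t)$, $\mu_t=\theta\cos t$ and fixed $r$. Then $\rho(t,y)=(2\pi)^{-1}y\exp\{\theta y\cos t-(y^2+\theta^2)/2\}$ for $y>0$. The factor in braces in (10) is $1+1/(8\theta y)+O((\theta y)^{-2})$.

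## 4 Coverage at every threshold

### 4.1 Conditional coverage

**Theorem 2.** *In the model of Section 2.1, let $t^*$ be any interior point with $\nabla\mu_{t^*}=0$. For any $u$ and $r$ with $\mathbb P(N\ge1)>0$, the variable $P_{t^*}$ is uniform on $(0,1)$ under $\mathbb Q$. Consequently*
$$\mathbb Q(t^*\in C_{\hat t})=1-\alpha.$$

GT point out that conditioning on a sufficient statistic for the unknown Hessian would leave nothing to use for inference. The test in (3) only has to remove the nuisance under the hypothesis $\nabla\mu_t=0$, and the regression residual suffices for that. The proof uses neither constant variance nor the particular form of the selection rule.

**Theorem 3.** *Assume (A1)–(A3). For every $u$, and uniformly for $p$ in a fixed compact subset of $(0,1)$,*
$$\big|\mathbb Q(S(\theta)\le p)-p\big|\le\frac{C}{(1+a)\,\lambda\,(\lambda+a)^2}.$$
*A bound of the same form holds for $|\mathbb Q(\theta\in I_{\hat t})-(1-\alpha)|$.*

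The proofs are in Appendices B.1 and B.2.

**Remark 3.** GT condition on there being exactly one discovery with $\|t-t^*\|\le\varepsilon$ and $|Y_t-\theta-a|\le\sqrt{6\log\lambda}$, where $\varepsilon$ is a constant multiple of $\delta\sqrt{\log\lambda}$. These windows depend on the unknown height and curvature. If the constant is large enough and $\varepsilon<r$, then Theorem 1 and (A.7) show that their event has $\mathbb Q$-probability $1-O(\delta^3)$. Both of our regions then have coverage error $O(\delta^3)$ under that conditioning as well, uniformly in $u$.

### 4.2 Marginal coverage

The detection step of GT keeps peaks above a pre-threshold $v$, and takes $u$ to solve $\Psi(u-d/v)=\alpha\Psi(v-d/v)$. Their per-comparison miscoverage rate (PCMR) is the expected number of discoveries whose region misses the nearest true peak, divided by $\mathbb EN_v(\mathcal T)$. It is defined separately for location and height.

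Let $\mathcal T_0$ be the set where $\mu$, $\nabla\mu$ and $\nabla^2\mu$ all vanish. Let $\mathcal G$ consist of the remaining points at distance greater than $r$ from $T^*$. Put
$$\bar\alpha=\alpha\,\frac{\mathbb EN_v(\mathcal T_0)+\sum_{t^*\in T^*}\mathbb EN_u(B(t^*,r))}{\mathbb EN_v(\mathcal T)},\qquad \mathcal E=\frac{\mathbb EN_u(\mathcal G)}{\mathbb EN_v(\mathcal T)}.$$

**Theorem 4.** *Suppose $T^*\neq\emptyset$ and (A1)–(A3) hold at each true peak with common constants and radius. Let $\underline\lambda$ be the smallest curvature and let $v\ge C$. Then $\bar\alpha\le\alpha$, and*
$$\mathrm{PCMR}_{\rm location}\le\bar\alpha+C(v^{-2}+e^{-c\underline\lambda^2})+\mathcal E,\qquad \mathrm{PCMR}_{\rm height}\le\bar\alpha+C(v^{-2}+\underline\lambda^{-3})+\mathcal E.$$
*Suppose also that $\mu$ attains its maximum at a true peak $t^\circ$, with parameters $a_\circ,\eta_\circ$ in (1), and that $-\nabla^2\mu\preceq C_0\eta_\circ I$ on $\mathcal T$. Then*
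$$\mathcal E\le C|\mathcal T|\,\eta_\circ^d\,e^{-\Gamma^2/4},\qquad \Gamma^2=\inf_{t\in\mathcal G}\big\{g_t+(u-\mu_t)_+^2-a_\circ^2\big\}.$$

The proof is in Appendix B.3. For fixed $r$, the assumptions of Theorem 5 of GT give $\eta_\circ=O(\underline\lambda)$ and $\Gamma^2\gg\log\underline\lambda+\log_+|\mathcal T|$. In their setting $\mathcal E$ is therefore smaller than every power of $\delta$. Their additional condition $a\delta\to0$ for location is no longer needed.

## 5 Size of confidence regions

### 5.1 Height

The TG pivot of GT is $S^{\rm TG}(\vartheta)=\Psi(\widehat Y-\vartheta-\hat\tau)/\Psi(u-\vartheta-\hat\tau)$, where $\hat\tau=\frac12\operatorname{tr}(\widehat H^{-1}\Lambda_{\hat t})$. Let $\hat\eta$ be the smallest eigenvalue of $\Lambda_{\hat t}^{-1}\widehat H$.

**Proposition 1.** *If $p\le S^{\rm TG}(\vartheta)\le1-p$, then $|S(\vartheta)-S^{\rm TG}(\vartheta)|\le d(1+1/p)\,\hat\eta^{-2}$.*

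Both pivots increase in $\vartheta$. For large $\hat\eta$, the interval $I_{\hat t}$ therefore lies between the TG intervals of levels $1-\alpha\mp C\hat\eta^{-2}$. The gain in accuracy costs no more length than a second-order change in the nominal level.

### 5.2 Location

Call a sequence of signals, true peaks, thresholds and radii *regular with index $\kappa\in[0,1]$* if (A1)–(A2) hold with fixed constants and
$$\lambda\to\infty,\qquad r\to0,\qquad r\lambda/\sqrt{\log\lambda}\to\infty,\qquad a/\eta\to\kappa.$$
Let $V=\eta(\widehat Y-u)$ be the scaled overshoot. Let $\widehat W_t=(\hat t-t)'\widehat H\Lambda_{\hat t}^{-1}\widehat H(\hat t-t)$ be the Wald statistic, and let $q$ solve $\bar F(q)=\alpha$.

**Theorem 5.** *Along a regular sequence, fix $\varepsilon\in(0,1)$. There is $L<\infty$ such that the following hold with $\mathbb Q$-probability tending to one.*

1. *$|P_t-\widetilde P_t|\le\varepsilon$ whenever $0<\|t-\hat t\|\le r/2$.*
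2. *If $\kappa=0$, then $\{t:\widehat W_t\le(1-\varepsilon)q\}\subset C_{\hat t}\subset\{t:\widehat W_t\le(1+\varepsilon)q\}$.*
3. *If $V\ge\log(1/\alpha)+\varepsilon$, then $\operatorname{diam}C_{\hat t}\le L/\eta$. If $V\le\log(1/\alpha)-\varepsilon$, then $\operatorname{diam}C_{\hat t}\ge r/2$.*

*Consequently, whenever $L_n\to\infty$ and $L_n=o(r\eta)$,*
$$\mathbb Q(\operatorname{diam}C_{\hat t}\le L_n/\eta)\to\alpha^\kappa.$$

### 5.3 A matching lower bound

Fix a regular sequence with $0<\kappa<1$, so that $1/\eta\asymp\delta$. For $0\le\gamma<1-\kappa$ and $\beta\in\mathbb R^d$, consider the signals
$$\mu^{\gamma,\beta}=\mu-\gamma\eta K(\cdot,t^*)+\beta'k_{t^*}.$$
The parameter $\gamma$ lowers and flattens the peak, and $\beta$ moves it. The proof below shows that $\mu^{\gamma,\beta}$ has a peak $t^{\gamma,\beta}=t^*+O(\delta)$ and forms a regular sequence with index $\kappa+\gamma$. Let $\mathbb Q^{\gamma,\beta}$ be its post-selection law.

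**Theorem 6.** *Let $\widetilde C_n$ be any measurable confidence sets such that $\liminf_n\mathbb Q^{\gamma,\beta}(t^{\gamma,\beta}\in\widetilde C_n)\ge1-\alpha$ for each fixed $(\gamma,\beta)$. Then*
$$\sup_{L<\infty}\ \inf_{\beta\in\mathbb R^d}\ \liminf_{n\to\infty}\ \mathbb Q^{0,\beta}(\operatorname{diam}\widetilde C_n\le L/\eta)\le\alpha^\kappa.$$
*The region $C_{\hat t}$ attains equality.*

The results of this section are proved in Appendix C.

**Remark 4.** Suppose $\mu=\theta K(\cdot,t^*)$, as in the first experiment of GT, and $u\ge\theta$. Then $\kappa=\lim(1-\theta/u)$. By (C.3), the Wald ellipsoid has limiting coverage $1-\bar F((1-\kappa)q)$. For $d=2$, $\alpha=0.1$ and $u=2\theta$, this is about $0.68$. Our region has coverage $0.9$ and is small with limiting probability about $0.32$.

## 6 Summary and discussion

Thresholded peaks admit exact inference for location and third-order inference for height, however unlikely their selection. Under very strong selection, precise localization is possible when the scaled overshoot exceeds $\log(1/\alpha)$, and Theorem 6 shows that it cannot be achieved more often. This gives a reason to randomize at the detection stage even though validity does not require it.

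The results have several limits. The covariance is assumed known, and the height interval is not exact. Only Theorem 2 is free of restrictions on $r$. Theorem 6 concerns the probability of attaining the rate $\delta$, and does not assert minimal volume. We have not studied numerical performance.

## A Proofs for Section 3

### A.1 Preliminary estimates

Write $h=t-t^*$, $\nu=\lambda\eta$, $\sigma=1/(1+a)$ and $p_b(x)=\phi(x)1\{x>b\}/\Psi(b)$. For $w\ge0$ we have $\Psi(a+w)\le\Psi(a)e^{-aw-w^2/2}$, and therefore
$$\int_{|x-a|>w}p_b\le2e^{-aw-w^2/2},\qquad \int|x-a|^kp_b\le C_k\sigma^k. \tag{A.1}$$

By (A1)–(A2), $J_t$ and its first two derivatives are $O(\lambda)$ on $B(t^*,c_0)$. On a smaller fixed ball $B(t^*,c_2)$, we have $\nabla^2\mu\prec0$ and
$$J_t\succeq\tfrac12\lambda I,\qquad m_t\asymp\lambda\|h\|^2,\qquad g_t\asymp\lambda^2\|h\|^2.$$

Let $\mathcal X=\{x\ge b:|x-a|\le c_1\eta\}$. This interval contains $a$. It equals $[a,a+c_1\eta]$ if $b\ge0$, and lies in $[-c_1\lambda,c_1\lambda]$ otherwise. We can thus fix $c_1\le1/8$ so small that
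$$\Phi_x(t)\ge c\nu\|h\|^2\qquad(x\in\mathcal X,\ \|h\|<c_2). \tag{A.2}$$
Choose $r_0\le c_2/4$ so that $m_t\le c_1\lambda/2$ on $B(t^*,r_0)$. We reduce $r_0$ once more in Section A.3.

Let $\mathcal M$ be the convex set of symmetric $M$ such that $\frac14\eta I\preceq M+xI\preceq C\eta I$ for all $x\in\mathcal X$. For suitable $C$, it contains $J_t+R$ whenever $t\in\mathcal B$ and $\|R\|\le c_1\eta$.

Finally let $\Xi_t=\sup_{s\in B(t^*,c_0)}\|\nabla^2\xi^t_s\|$, so that $\|R_t\|\le C\Xi_t$. Condition (A1) gives $\mathbb E\|\nabla^2\xi_s^t-\nabla^2\xi_{s'}^t\|^2\le C\|s-s'\|$. Dudley's bound and the Borell–TIS inequality then give
$$\mathbb P(\Xi_t>w)\le Ce^{-cw^2}. \tag{A.3}$$
Polynomial factors in $\eta$ will be absorbed into $e^{-c\eta^2}$ without comment.

### A.2 Integration over location

Define $\tau(M,x)=\frac12\operatorname{tr}(M+xI)^{-1}$ and
$$G_x=\Lambda^{1/2}J(J+xI)\Lambda^{1/2},\qquad \Omega_x=\{D(J,x)\det J\}^{-1/2}.$$
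For $x\in\mathcal X$, the eigenvalues of $G_x$ are of order $\nu$, and $\Omega_x\asymp\nu^{-d/2}$.

**Lemma 1.** *Let $F$ be smooth with $\|\nabla^kF\|\le\eta^{-k}$ on $\mathcal M$ for $k=0,1,2$. Put $f(t)=\mathbb E[F(J_t+R_t);\|R_t\|\le c_1\eta]$. Then $f(t)=F(J_t)+O(\eta^{-2})$ on $\mathcal B$, and for $x\in\mathcal X$,*
$$\int_{\mathcal B}j_tf(t)e^{-\Phi_x(t)}dt=\Omega_x\{F(J)+O(\nu^{-1})\}, \tag{A.4}$$
$$\int_{\mathcal B}j_tf(t)m_te^{-\Phi_x(t)}dt=\Omega_x\{F(J)\tau(J,x)+O(\nu^{-1}\eta^{-1})\}. \tag{A.5}$$

*Proof.* Expand $F$ about $J_t$. The linear term has mean zero because the truncated $R_t$ is symmetric in law. The quadratic remainder and (A.3) give the first claim.

Since $\lambda\le\eta$, the map $t\mapsto j_tF(J_t)$ has bounded $C^2$ norm. Hence, for some $\ell$ with $\|\ell\|\le C$,
$$j_tf(t)=j_{t^*}F(J)+\ell'h+O(\|h\|^2+\nu^{-1}).$$
Taylor expansion of $\mu$, $\nabla\mu$ and $\Lambda_t^{-1}$ gives
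$$m_t=\tfrac12h'Ah+m^{(3)}(h)+O(\lambda\|h\|^4),\qquad \Phi_x(t)=\tfrac12h'G_xh+\Phi^{(3)}(h)+O(\nu\|h\|^4).$$
Here $m^{(3)}$ and $\Phi^{(3)}$ are homogeneous cubics with coefficients $O(\lambda)$ and $O(\nu)$. Apply (A.2) and the inequality $|e^{-y}-e^{-z}+(y-z)e^{-z}|\le\frac12(y-z)^2e^{-\min(y,z)}$. On all of $\mathcal B$ this gives
$$e^{-\Phi_x(t)}=e^{-h'G_xh/2}\{1-\Phi^{(3)}(h)\}+O\big((\nu\|h\|^4+\nu^2\|h\|^6)e^{-c\nu\|h\|^2}\big).$$

Multiply these expansions. The first corrections, which contain exactly one of $\ell'h$, $m^{(3)}$ and $\Phi^{(3)}$, are odd and integrate to zero over the ball. After the substitution $h=z/\sqrt\nu$, every other correction in (A.4) is bounded by $\nu^{-1}$ times a fixed polynomial in $\|z\|$ times $e^{-c\|z\|^2}$. In (A.5) there is a further factor $\lambda/\nu=1/\eta$.

By (A3), $\nu r^2\ge C_1^2(\eta/\lambda)\log\lambda\ge\frac12C_1^2\log\nu$. For large $C_1$, extending the leading integrals to $\mathbb R^d$ therefore stays within the stated errors. Their values follow from
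$$j_{t^*}\int e^{-h'G_xh/2}dh=\Omega_x,\qquad \tfrac12\operatorname{tr}(AG_x^{-1})=\tau(J,x).\qquad\square$$

### A.3 Proof of Theorem 1

**Intensities.** Since $\rho$ does not depend on $u$, we may take $b=x$. Then $x\in\mathcal X$ and $\eta=\lambda+x_+$. Apply Lemma 1 to $F=c\eta^{-d}D(\cdot,x)$. By (A.3) and Cauchy–Schwarz, the event $\|R_t\|>c_1\eta$ contributes $O(e^{-c\eta^2})$ to the expected determinant. This proves (9) and (10).

**Expected count.** Return to a general $u$. On $\mathcal B$,
$$\rho(t,\theta+x)\le C(\lambda+|x|)^d\phi(x+m_t).$$
For $x>a+c_1\eta$, use $\phi(x+m_t)\le\phi(x)$ and (A.1). The only other heights above $b$ and outside $\mathcal X$ satisfy $x<-c_1\lambda$. They occur only when $\Psi(b)\ge1/2$ and $\eta=\lambda$, and for them $\phi(x+m_t)\le\phi(x/2)$.

Heights outside $\mathcal X$ thus contribute $O(\Psi(b)e^{-c\eta^2})$ to $\mathbb EN$. The same bound holds for their contribution to the integral in (11). Integrating (10) over $\mathcal X$ proves (11) for $\mathbb EN$. With (A.1), it also gives
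$$\mathbb EN=\Psi(b)\sqrt{D(J,a)/\det J}\,\{1+O(\eta^{-1})\}\asymp\Psi(b)\,\eta^d\nu^{-d/2}. \tag{A.6}$$

**Palm tails.** We have shown that $\bar{\mathbb Q}(x\notin\mathcal X)\le Ce^{-c\eta^2}$. On $\mathcal X$, equations (8), (A.2) and (A.6) bound the Palm density, relative to $dt\,dx\,\mathbb P(d\xi^t)$, by
$$C(1+\Xi_t)^d\,\nu^{d/2}e^{-c\nu\|h\|^2}p_b(x).$$
Consequently, each up to an additional $Ce^{-c\eta^2}$,
$$\bar{\mathbb Q}(\Xi_t>w)\le Ce^{-cw^2},\qquad \bar{\mathbb Q}(\|h\|>w)\le Ce^{-c\nu w^2},\qquad \bar{\mathbb Q}(|x-a|>w)\le Ce^{-w^2/2}. \tag{A.7}$$

**Uniqueness.** Differentiate (7) twice. For $t\in\mathcal B$ and $x\in\mathcal X$, conditions (A1)–(A2) give
$$\sup_{s\in B(t^*,4r)}\|\nabla^2Y_s+A+x\Lambda\|\le Cr\eta+\Xi_t. \tag{A.8}$$
Also $A+x\Lambda\succeq c\eta I$. If $r_0$ is small enough, $Y$ is therefore strictly concave on $\mathcal B$ unless $\Xi_t\ge c\eta$. Hence $\bar{\mathbb Q}(N\ge2)\le Ce^{-c\eta^2}$.

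On $\{N=1\}$ the two laws in the theorem are $\mathbb P/\mathbb P(N\ge1)$ and $\mathbb P/\mathbb EN$, and the first dominates the second. Their total variation distance is thus at most $\bar{\mathbb Q}(N\ge2)$. Finally, $\bar{\mathbb Q}(N=1)\,\mathbb EN\le\mathbb P(N\ge1)\le\mathbb EN$, which completes (11). $\square$

## B Proofs for Section 4

### B.1 Proof of Theorem 2

Drop the subscript $t^*$. Since $\nabla\mu_{t^*}=0$, we have $Z\sim N(0,I)$. The field $Y^\perp=Y-Z'k$ is uncorrelated with $Z$, and so independent of it. Thus $\|Z\|\sim\chi_d$ is independent of $(Y^\perp,\omega)$.

The field in (2) is $Y^\perp+z\omega'k$. Hence $\mathcal Z$ is a function of $(Y^\perp,\omega)$, and almost surely $N\ge1$ if and only if $\|Z\|\in\mathcal Z$. Given $(Y^\perp,\omega)$ and selection, $\|Z\|$ has the continuous law $\chi_d(\cdot\mid\mathcal Z)$. Its survival transform $P_{t^*}$ is uniform. Since $t^*\in B(\hat t,r)$ under $\mathbb Q$, coverage is the event $P_{t^*}>\alpha$. $\square$

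### B.2 Proof of Theorem 3

By Theorem 1 we may work under $\bar{\mathbb Q}$. Put $w(M,x)=D(M,x)^{1/2}$. Let $q_M$ be the density proportional to $w(M,\cdot)p_b$, and let $S_M$ be its survival function. At a peak $t$ of height $\theta+x$, the pivot is $S(\theta)=S_M(x)$ with $M=J_t+R_t$. The function $\psi(M,x)=1\{S_M(x)\le p\}-p$ satisfies
$$\int\psi(M,x)\,w(M,x)\,p_b(x)\,dx=0\qquad\text{for every }M. \tag{B.1}$$

**Centering.** For a function $F(t,M,x)$, write
$$\langle F\rangle=\frac{\Psi(b)}{\mathbb EN}\int_{\mathcal X}\int_{\mathcal B}j_t\,\mathbb E\big[F(t,J_t+R_t,x);\|R_t\|\le c_1\eta\big]\,dt\;p_b(x)\,dx.$$
By (A.6), the prefactor is of order $\nu^{d/2}\eta^{-d}$. By (8) and (A.7),
$$\bar{\mathbb Q}(S(\theta)\le p)-p=\big\langle\psi(M,x)w(M,x)^2e^{-\Phi_x}\big\rangle+O(e^{-c\eta^2}).$$

On the other hand, $\langle\psi(M,x)w(M,x)w(M,a)e^{-\Phi_a}\rangle=O(e^{-c\eta^2})$. Indeed, its integral over all $x$ vanishes by (B.1), and (A.1) controls the part outside $\mathcal X$. Subtracting, it suffices to bound $\langle\psi(M,x)U\rangle$, where
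$$\begin{aligned}U&=w(M,x)\big\{w(M,x)e^{-\Phi_x(t)}-w(M,a)e^{-\Phi_a(t)}\big\}\\&=\int_a^xw(M,x)\,w(M,x')\,\{\tau(M,x')-m_t\}\,e^{-\Phi_{x'}(t)}\,dx'.\end{aligned} \tag{B.2}$$
We split $\psi(M,x)$ into $\psi(J,x)$ and a remainder.

**Main term.** The factor $\psi(J,x)$ is bounded and does not depend on $(t,R_t)$. Fix $x,x'\in\mathcal X$ and integrate the integrand of (B.2) over $(t,R_t)$. For the part containing $\tau$, use (A.4) with $F=c\eta^{1-d}w(\cdot,x)w(\cdot,x')\tau(\cdot,x')$. For the part containing $m_t$, use (A.5) with $F=c\eta^{-d}w(\cdot,x)w(\cdot,x')$. Each part equals
$$\Omega_{x'}\big\{w(J,x)w(J,x')\tau(J,x')+O(\eta^{d-1}/\nu)\big\}.$$
The leading terms cancel. Therefore
$$|\langle\psi(J,x)U\rangle|\le\frac C{\nu\eta}\int|x-a|\,p_b(x)\,dx\le\frac{C\sigma}{\lambda\eta^2}. \tag{B.3}$$

**Error due to the random Hessian.** For $M\in\mathcal M$, put $\tilde w_M(x)=w(M,x)/w(M,a)$. Then $\tilde w_M\asymp1$ on $\mathcal X$, and $\tilde w_M(x)\le C(1+|x-a|)^{d/2}$ everywhere. In particular $\int\tilde w_Mp_b\asymp1$. For $x\in\mathcal X$,
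$$|\log\tilde w_M(x)-\log\tilde w_J(x)|=\Big|\int_a^x\{\tau(M,x')-\tau(J,x')\}dx'\Big|\le C|x-a|\,\|M-J\|\,\eta^{-2}.$$
Together with (A.1), this gives
$$\|q_M-q_J\|_{L^1}\le C(1+\|M-J\|)\,\eta^{-2}.$$

The functions $\psi(M,\cdot)$ and $\psi(J,\cdot)$ differ only between the upper $p$-quantiles of $q_M$ and $q_J$. That interval has $q_J$-mass at most $\|q_M-q_J\|_{L^1}$, and $p_b\le Cq_J$ on $\mathcal X$. Both quantiles lie within $C\sigma$ of $a$, by Markov's inequality and the bound $\int|x-a|q_M\le C\sigma$. Hence
$$\int_{\mathcal X}|\psi(M,x)-\psi(J,x)|\,|x-a|\,p_b(x)\,dx\le C\sigma(1+\|M-J\|)\,\eta^{-2}.$$

From (B.2) and (A.2),
$$|U|\le C|x-a|\,\eta^{d-1}(1+\nu\|h\|^2)e^{-c\nu\|h\|^2}.$$
Also $\|M-J\|\le C\sqrt\nu\,\|h\|+\|R_t\|$. Integrating first over $x$ and then over $(t,R_t)$ yields
$$\big|\langle\{\psi(M,x)-\psi(J,x)\}U\rangle\big|\le C\sigma\eta^{-3}.$$

This bound and $e^{-c\eta^2}$ are both $O(\sigma/(\lambda\eta^2))$, so (B.3) gives the first claim. The constants depend on $p$ only through $\min(p,1-p)$. The coverage claim follows by taking $p=1-\alpha/2$ and letting $p\uparrow\alpha/2$. $\square$

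### B.3 Proof of Theorem 4

**Discoveries near true peaks.** Since $\nabla^2\mu\prec0$ on each $B(t^*,4r)$, the balls $B(t^*,r)$ are disjoint from each other and from $\mathcal T_0$. With $u>v$, this gives $\bar\alpha\le\alpha$. It also shows that $t^*$ is the nearest true peak throughout its ball. The bounding spheres almost surely contain no peaks, by (6).

The expected number of miscovering discoveries in a ball is $\mathbb EN_u(B(t^*,r))$ times the Palm probability of miscoverage. By Theorems 1–3, that probability is at most $\alpha+Ce^{-c\underline\lambda^2}$ for location and $\alpha+C\underline\lambda^{-3}$ for height.

**Null discoveries.** For $t\in\mathcal T_0$ and $y\ge v$, the matrix $R_t$ is centered Gaussian with bounded variance, so
$$\rho(t,y)=j_t\,\mathbb E[\det\nolimits_+(yI+R_t)]\,\phi(y)=j_ty^d\phi(y)\{1+O(v^{-2})\}.$$
The ratio $y^d\phi(y)/\phi(y-d/v)$ is proportional to $y^de^{-dy/v}$, which decreases on $[v,\infty)$. On that half-line, the law proportional to $y^d\phi(y)$ is therefore stochastically smaller than the TG reference law. Hence $\mathbb EN_u(\mathcal T_0)\le(\alpha+Cv^{-2})\mathbb EN_v(\mathcal T_0)$. Counting every discovery in $\mathcal T_0\cup\mathcal G$ as an error proves both PCMR bounds.

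**Remaining discoveries.** Put $a_t=(u-\mu_t)_+\ge a_\circ$ and $\Gamma_t^2=g_t+a_t^2-a_\circ^2$. By (7), the conditional mean of $-\nabla^2Y_t$ has largest eigenvalue at most $C(\eta_\circ+\sqrt{g_t}+(y-\mu_t)_+)$. Using (A.1), $a_t\le a_\circ+\Gamma_t$ and $\Psi(a_t)\le\Psi(a_\circ)e^{-(a_t^2-a_\circ^2)/2}$, we get
$$\int_u^\infty\rho(t,y)\,dy\le C(\eta_\circ+\Gamma_t)^d\,\Psi(a_t)e^{-g_t/2}\le C\eta_\circ^d\,\Psi(a_\circ)e^{-\Gamma_t^2/4}.$$
Integrate over $\mathcal G$, and divide by $\mathbb EN_v(\mathcal T)\ge c\Psi(a_\circ)$, which follows from (A.6) at $t^\circ$. $\square$

## C Proofs for Section 5

### C.1 Proof of Proposition 1

Let $f$ be the density of $N(\vartheta+\hat\tau,1)$ truncated to $(u,\infty)$. Let $\hat\eta_1,\dots,\hat\eta_d$ be the eigenvalues of $\Lambda_{\hat t}^{-1}\widehat H$, and put $s_i=(y-\widehat Y)/\hat\eta_i$. The density in (5) is proportional to $gf$, where
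$$g(y)=\prod_i\{(1+s_i)_+e^{-s_i}\}^{1/2}.$$
Since $(1-s^2)_+\le(1+s)_+e^{-s}\le1$, we have $1-d(y-\widehat Y)^2/\hat\eta^2\le g\le1$.

Both normalized densities dominate $gf$, so their total variation distance is at most $1-\int gf$. The variance of $f$ is at most one. As $f$ has mass at least $p$ on each side of $\widehat Y$, Chebyshev's inequality places its mean within $p^{-1/2}$ of $\widehat Y$. Thus $\int(y-\widehat Y)^2f\le1+1/p$, which proves the claim. $\square$

### C.2 Limit of the selected field

Put $\bar H=A+a\Lambda$ and $\Theta=\eta(J+aI)^{-1}$. The eigenvalues of $\Theta$ lie in $[c,1]$, and the largest equals $1$. For $a=O(\lambda)$, the Gaussian limit in the next lemma is due to GT.

**Lemma 2.** *Along a regular sequence, the following hold under $\mathbb Q$.*

1. *$\sup_{B(t^*,4r)}\|\nabla^2Y+\bar H\|/\eta\to0$ in probability.*
2. *$(G_a^{1/2}(\hat t-t^*),V)$ converges in law to $N(0,I)\otimes\mathrm{Exp}(\kappa)$. Here $\kappa$ is the rate, and $\mathrm{Exp}(0)$ is the point mass at $\infty$.*

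*Proof.* By Theorem 1 we may use the Palm law. Part 1 follows from (A.7) and (A.8).

Where $G_a^{1/2}h$ and $x-a$ are bounded, we have $\Phi_x(t)=\frac12h'G_ah+o(1)$ and $D(J_t,x)/D(J,a)\to1$. By (9) and (A.6), the ratio of the density of $(G_a^{1/2}h,x)$ to that of $N(0,I)\otimes p_b$ tends to one uniformly on such sets. By (A.1), the total variation distance between these laws tends to zero.

It remains to consider $V=\eta(x-b)$ under $p_b$. If $\kappa>0$, then $b=a\to\infty$ and $a(x-a)$ converges to $\mathrm{Exp}(1)$. If $\kappa=0$, then $p_b\le C(1+a)=o(\eta)$, so $V\to\infty$ in probability. $\square$

### C.3 Proof of Theorem 5

By Lemma 2 we may restrict to events of probability tending to one on which $-\nabla^2Y=\bar H+o(\eta)$ throughout $B(t^*,4r)$, at a deterministic rate. All estimates below are uniform over $t\in B(\hat t,r)\setminus\{\hat t\}$. Integrating the Hessian gives
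$$\nabla Y_t=\{\bar H+o(\eta)\}(\hat t-t),\qquad z_t^2=(1+o(1))\widehat W_t\asymp\eta^2\|t-\hat t\|^2. \tag{C.1}$$

**The truncation set.** Write $\omega=\omega_t$ and $e=\bar H^{-1}\Lambda^{1/2}\omega$, so that $\|e\|\asymp1/\eta$. Let $\bar z=3r/(2\|e\|)=o(\eta)$. By (C.1), $z_t=(1+o(1))\|t-\hat t\|/\|e\|<\bar z$.

For $0\le z\le\bar z$, the field $Y^{t,z}$ has negative Hessian $\bar H+o(\eta)$ on $B(t,2r)$. It therefore has at most one critical point there, and any such point is a peak. Its gradient at $t$ is $z\Lambda_t^{1/2}\omega$, so for $z=0$ the peak is $t$. The implicit function theorem continues this peak along a curve $s(z)$ with
$$\dot s(z)=\big(-\nabla^2Y^{t,z}_{s(z)}\big)^{-1}\nabla(\omega'k_t)(s(z))=e+o(\|e\|).$$
The curve thus stays in $B(t,2r)$ up to $z=\bar z$, and $\|s(z)-t\|$ is strictly increasing. By uniqueness, $s(z_t)=\hat t$. The curve leaves $B(t,r)$ at a time $z_+=(1+o(1))r/\|e\|$, and $z_+>z_t$.

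Let $y(z)$ be the height of the peak $s(z)$. Constant variance gives $k_t(t)=0$. Hence $y(0)=Y_t$ and
$$\dot y(z)=\omega'k_t(s(z))=(1+o(1))\,z\,\omega'\Theta\omega/\eta.$$
So $y$ is strictly increasing, and $\widehat Y-y(z)=(1+o(1))(z_t^2-z^2)\,\omega'\Theta\omega/(2\eta)$. We conclude that $\mathcal Z_t\cap(0,z_+)=(z_-,z_+)$, where
$$z_-^2=\big(z_t^2-2(1+o(1))\ell_t\big)_+,\qquad \ell_t=\frac V{\omega'\Theta\omega}\ge V.$$
Taking $z=0$ also shows that $2\ell_t=(1+o(1))\,z_t^2(\widehat Y-u)/(\widehat Y-Y_t)$.

**The pivot.** Whatever $\mathcal Z_t$ contains beyond $z_+$, we have
$$\frac{\bar F(z_t^2)-\bar F(z_+^2)}{\bar F(z_-^2)}\le P_t\le\frac{\bar F(z_t^2)}{\bar F(z_-^2)}.$$
The hazard rate of $\chi_d^2$ tends to $1/2$ at infinity. If $\|t-\hat t\|\le r/2$, then $z_+\ge3z_t/2$ and $z_+\to\infty$, so $\bar F(z_+^2)/\bar F(z_t^2)\to0$.

Let $p(w,\ell)=\bar F(w)/\bar F((w-2\ell)_+)$, which is nonincreasing in $\ell$. By the same hazard limit, $p$ extends continuously to the compact square $[0,\infty]^2$, with $p(\infty,\ell)=e^{-\ell}$ and $p(w,\infty)=\bar F(w)$. Multiplying its arguments by $1+o(1)$ therefore changes it by $o(1)$ uniformly. We obtain
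$$P_t\le p(z_t^2,\ell_t)+o(1),\qquad\text{and}\qquad P_t=p(z_t^2,\ell_t)+o(1)\ \text{ if }\|t-\hat t\|\le r/2. \tag{C.2}$$

**Conclusions.** Part 1 follows from (C.2) and the second expression for $\ell_t$. If $\kappa=0$, then $V\to\infty$, so $p(z_t^2,\ell_t)=\bar F(\widehat W_t)+o(1)$ uniformly, in probability. The Wald ellipsoid has diameter $O(1/\eta)=o(r)$, and part 2 follows.

If $V\ge\log(1/\alpha)+\varepsilon$, then $p(z_t^2,\ell_t)\le\alpha e^{-\varepsilon/2}$ once $z_t$ exceeds a constant. By (C.1) and (C.2), $\operatorname{diam}C_{\hat t}\le L/\eta$.

If $V\le\log(1/\alpha)-\varepsilon$, choose $t$ at distance $r/2$ from $\hat t$ so that $\Lambda^{1/2}(\hat t-t)$ is an eigenvector of $J$ with eigenvalue $\lambda$. Then $\omega_t'\Theta\omega_t\to1$ and $z_t\to\infty$, so $P_t=e^{-V}+o(1)>\alpha$. Both $t$ and $\hat t$ lie in $C_{\hat t}$, which proves part 3.

By Lemma 2, $\mathbb Q(V>s)\to e^{-\kappa s}$ for $s>0$. Letting $\varepsilon\downarrow0$ gives the final assertion. $\square$

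### C.4 Proof of Theorem 6

Pass to a subsequence along which $\Theta$ converges, and use the same symbol for its limit. Let $e$ be a unit eigenvector of the limit with eigenvalue $1$. Put $\Sigma_s=(I-s\Theta)^{-1}$ and $\kappa'=\kappa+\gamma$.

**The perturbed signals.** At $t^*$, the signal $\mu^{\gamma,\beta}$ has value $\theta-\gamma\eta$, gradient $\Lambda^{1/2}\beta$, and negative Hessian
$$\eta\,\Lambda^{1/2}\{\Theta^{-1}-\kappa'I+o(1)\}\Lambda^{1/2}.$$
This matrix is positive definite and of order $\eta$, because $\kappa'<1$. Derivatives of orders two to four are $O(\eta)$ by (A1)–(A2). There is thus a peak $t^{\gamma,\beta}=t^*+O(1/\eta)$, with height $\theta-\gamma\eta+o(1)$ and curvature $(1-\kappa'+o(1))\eta$. The perturbed sequence is regular with index $\kappa'$, and
$$\Lambda^{-1/2}\bar H(t^{\gamma,\beta}-t^*)\to\zeta:=\Sigma_{\kappa'}\beta.$$

Eventually $B(t^{\gamma,\beta},r/2)\subset\mathcal B\subset B(t^{\gamma,\beta},2r)$. By (11), the discovery probabilities for the inner and outer balls have ratio tending to one. At a cost of $o(1)$ in total variation, we may therefore condition every law on the same event $\{N_u(\mathcal B)\ge1\}$.

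**The limit experiment.** Let $Z=Z_{t^*}$ and $X=\eta(Y_{t^*}-u)$. Under $\mathbb Q$, Lemma 2 gives
$$Z=\Lambda^{-1/2}\bar H(\hat t-t^*)+o_P(1),\qquad X=V-\tfrac12Z'\Theta Z+o_P(1).$$
Since $\Lambda^{-1/2}\bar HG_a^{-1}\bar H\Lambda^{-1/2}=(J+aI)J^{-1}\to\Sigma_\kappa$, it follows that
$$(V,Z)\Rightarrow\mathrm{Exp}(\kappa)\otimes N(0,\Sigma_\kappa). \tag{C.3}$$

Fix $L$, and define
$$\iota_n=1\{\operatorname{diam}\widetilde C_n\le L/\eta\},\qquad \ell_n=\inf_{t\in\widetilde C_n}e'\Lambda^{-1/2}\bar H(t-t^*)\in[-\infty,\infty].$$
Both take values in compact spaces. Along a further subsequence, $(V,Z,\iota_n,\ell_n)$ converges in law under $\mathbb Q$ to some $(V,Z,\iota,\ell)$. Let $\mathcal K$ be the conditional law of $(\iota,\ell)$ given $(V,Z)$.

By the Cameron–Martin formula, $d\mathbb Q^{\gamma,\beta}/d\mathbb Q=c_n^{-1}e^{-\gamma X+\beta'Z}$ for a normalizing constant $c_n$. For continuous, compactly supported $f$ of $(X,Z,\iota_n,\ell_n)$, we thus have
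$$c_n\,\mathbb E_{\mathbb Q^{\gamma,\beta}}f\to\mathbb E\big[fe^{-\gamma X+\beta'Z}\big],$$
where the right side is computed under the limit law. Lemma 2, applied to the perturbed sequence, shows that $(X,Z)$ is tight under $\mathbb Q^{\gamma,\beta}$. Letting $f\uparrow1$ therefore gives $c_n\to\mathbb Ee^{-\gamma X+\beta'Z}$, so the limit under $\mathbb Q^{\gamma,\beta}$ is the tilted law. Substituting $X=V-\frac12Z'\Theta Z$ identifies it as
$$\Pi_{\kappa',\zeta}:\qquad(V,Z)\sim\mathrm{Exp}(\kappa')\otimes N(\zeta,\Sigma_{\kappa'}),\qquad(\iota,\ell)\mid(V,Z)\sim\mathcal K.$$

If $\widetilde C_n$ covers $t^{\gamma,\beta}$ and $\iota_n=1$, then $|e'\zeta-\ell_n|\le L'$ for large $n$, where $L'=CL+1$. The event $\{\iota=0\}\cup\{|e'\zeta-\ell|\le L'\}$ is closed. The coverage assumption and the portmanteau theorem give, for all $\zeta$ and all $\kappa'\in[\kappa,1)$,
$$\Pi_{\kappa',\zeta}(\iota=1)\le\alpha+\Pi_{\kappa',\zeta}(|e'\zeta-\ell|\le L'). \tag{C.4}$$

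**Two priors.** Fix $\kappa'\in(\kappa,1)$ and put $T=2/(1-\kappa')$. For $s\in\{\kappa,\kappa'\}$, mix $\Pi_{s,\zeta}$ over $\zeta\sim N(0,TI-\Sigma_s)$. In both mixtures $Z\sim N(0,TI)$, independently of $V$. The function $\varphi(V)=\mathbb E[\iota\mid V]$ is therefore the same in both.

In the mixture with $s=\kappa'$, the conditional law of $e'\zeta$ given $(V,Z,\iota,\ell)$ is Gaussian with variance $T/4$. It gives any interval of length $2L'$ probability at most $2L'\sqrt{1-\kappa'}$. Averaging (C.4) yields
$$\mathbb E_{\mathrm{Exp}(\kappa')}\varphi\le\alpha':=\alpha+2L'\sqrt{1-\kappa'}.$$

The likelihood ratio of $\mathrm{Exp}(\kappa)$ to $\mathrm{Exp}(\kappa')$ increases in $V$. For $\alpha'<1$, the Neyman–Pearson lemma gives $\mathbb E_{\mathrm{Exp}(\kappa)}\varphi\le(\alpha')^{\kappa/\kappa'}$. The left side is an average of $\Pi_{\kappa,\zeta}(\iota=1)$ over $\zeta$. Letting $\kappa'\uparrow1$, we obtain
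$$\inf_\zeta\Pi_{\kappa,\zeta}(\iota=1)\le\alpha^\kappa.$$
Each $\Pi_{\kappa,\zeta}(\iota=1)$ is a subsequential limit of $\mathbb Q^{0,\beta}(\iota_n=1)$ with $\beta=\Sigma_\kappa^{-1}\zeta$. This proves the bound.

**Attainment.** The region $C_{\hat t}$ satisfies the coverage requirement by Theorem 2. Each sequence $\mu^{0,\beta}$ is regular with index $\kappa$, and its value of $\eta$ is asymptotic to the original one. The constant $L$ in part 3 of Theorem 5 can be chosen independently of $\beta$. Hence the left side of the bound is at least $\alpha^\kappa e^{-\kappa\varepsilon}$ for every $\varepsilon\in(0,1)$, and equality follows. $\square$
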